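# Edge-wise Funnel Coupling on Directed Graphs: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*— Edge-wise funnel coupling keeps neighboring agents within prescribed distances without a model of their dynamics, but its theory has relied on undirected graphs. We determine exactly on which directed graphs it works, for componentwise bounds with a common time profile. Take the funnel widths as edge lengths. The condition is that any two agents are joined by a shortest path made of two directed paths that leave a common ancestor. If it holds, a memoryless feedback of relative outputs and their derivatives succeeds for heterogeneous agents of any common relative degree, with linearly bounded drifts and unknown positive diagonal input gains. If it fails, then already for scalar first-order agents no locally bounded controllers that see only own and neighboring states succeed for all drifts and admissible initial states, whatever memory they have. We also identify the emergent dynamics of first-order agents under increasing couplings. Finally, with a growing gain and known out-degrees, we solve consensus optimization on strongly connected graphs that meet the condition, for smooth local costs whose sum is convex and has a minimizer.**

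## I. Introduction

Strongly coupled heterogeneous agents follow the average of their vector fields, the so-called blended dynamics [1]. How strong the coupling must be depends on the whole network. Edge-wise funnel coupling [2], [3] avoids this tuning problem by placing a funnel controller [4] on every edge. Lee, Berger, Trenn, and Shim [3] showed that it solves consensus optimization with non-convex local costs, while every edge error obeys a prescribed bound. In [5] they developed the method for general agents of relative degree one. These results require that

1) the graph is undirected, and the two ends of an edge use the same funnel and opposite coupling terms, and
2) the agents have relative degree one and known input gains.

The first requirement concerns the main difficulty pointed out in [3]. An agent may be pulled in opposite directions by two unbounded coupling terms. In an undirected graph both neighbors feel the reaction and give way. With one-way sensing they may feel nothing.

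For directed graphs, the closest results we know are those of Restrepo, Loría, Sarras, and Marzat [6], [7]. They enforce proximity constraints by edge-based barrier functions, also for high-order agents, on directed spanning trees and directed cycles. Node-wise laws [8], [9] constrain one aggregated error per agent, rather than each edge. Chen and Dimarogonas [10] give topological conditions for a different problem, in which the graph is undirected and the followers run a fixed linear protocol. Prescribed performance for higher-order distance-based formations is studied in [11].

This paper characterizes the directed graphs on which componentwise edge funnels with a common time profile can be enforced. We call them *geodesically rooted*. They include undirected graphs, directed trees and cycles, directed grids and tori, and tournaments, but not all strongly connected graphs. On these graphs the coupling works without symmetry of the coupling functions, for any common relative degree, linearly bounded drifts, and unknown positive diagonal gains. On all other graphs it fails. For scalar first-order agents, so does every locally bounded controller that sees only own and neighboring states. In that setting, memoryless funnel coupling therefore solves the problem whenever it is solvable.

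The sufficiency proof bounds the differences of *all pairs* of agents, with safety margins that increase with graph distance. This is similar in spirit to the face-by-face analysis of oblique reflection in polyhedra [12]. For higher relative degree we use the familiar idea of a filtered error [13], with a time constant that vanishes at the initial time.

Section II states the problem and the graph condition. Section III contains the main theorem. Section IV treats emergent dynamics and optimization, Section V gives examples, and Section VI concludes.

*Notation:* Let $\mathcal N:=\{1,\dots,N\}$, and let $1_N$ be the vector of ones. The $p$-th component of $x\in\mathbb R^n$ is $x^p$, and $\mathrm{col}$ stacks vectors. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. For $\xi\in\mathbb R^N$, $\operatorname{osc}\xi:=\max_i\xi_i-\min_i\xi_i$. Scalar functions act on vectors componentwise. The letter $C$ denotes constants that may change from line to line.

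## II. Problem Setting and Preliminaries

Agent $i$ measures the agents in $\mathcal N_i\subseteq\mathcal N\setminus\{i\}$. Each $j\in\mathcal N_i$ gives an edge $j\to i$ with a weight $w_{ij}>0$.

**Assumption 1:** $N\ge2$, and the graph is connected when directions are ignored. //

The agents have outputs $x_i\in\mathbb R^n$, relative degree $r\geq 1$, and possibly internal states $\zeta_i$. With $X_i:=\mathrm{col}(x_i,\dots,x_i^{(r-1)},\zeta_i)$, they obey

$$x_i^{(r)}=F_i(t,X_i)+\Gamma_i(t,X_i)u_i,\qquad \dot\zeta_i=Z_i(t,X_i).\tag{1}$$

**Assumption 2:** The maps $F_i,Z_i,\Gamma_i$ are continuous, and $\|F_i\|+\|Z_i\|\le C(1+\|X_i\|)$. Each $\Gamma_i$ is diagonal, with diagonal entries in a compact subset of $(0,\infty)$. //

None of these maps or bounds is known to the controller. Let $e_{ij}:=x_j-x_i$ and $\psi_{ij}(t):=w_{ij}\psi(t)$. The objective is

$$\forall\,t\ge0\ \ \forall\,i\in\mathcal N\ \ \forall\,j\in\mathcal N_i:\quad\|e_{ij}(t)\|_\infty<\psi_{ij}(t).\tag{2}$$

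An initial state is *admissible* if these inequalities hold at $t=0$. The initial derivatives and internal states are unrestricted. The profile $\psi$ and the coupling functions $\mu_{ij}$ used below are chosen as follows.

**Assumption 3:** The function $\psi:\mathbb R_{\ge0}\to\mathbb R_{>0}$ is of class $C^r$, and $\psi,\dot\psi$ are bounded. If $r\ge2$, then $\psi^{(l)}/\psi$ is bounded for $l\le r$. Each $\mu_{ij}:(-1,1)\to\mathbb R$ is continuous, $\eta\mu_{ij}(\eta)\ge0$, and $|\mu_{ij}(\eta)|\to\infty$ as $|\eta|\to1$. //

For example, $\psi(t)=e^{-t}$ and $\mu_{ij}=\mu_0$ are allowed, where $\mu_0(\eta):=\eta/(1-|\eta|)$.

Regard the weights as lengths. Let $d(a,b)$ be the length of a shortest path between $a$ and $b$ when edges may be traversed in either direction. Summing (2) along such a path gives

$$\|x_a(t)-x_b(t)\|_\infty<d(a,b)\psi(t),\qquad a\ne b.\tag{3}$$

Let $\vec d(c,a)\in[0,\infty]$ be the length of a shortest directed path from $c$ to $a$, with $\vec d(a,a)=0$. A graph is *rooted* if it has a directed spanning tree. Equivalently, any two agents $a,b$ have a common ancestor, i.e., an agent $c$ with $\vec d(c,a)+\vec d(c,b)<\infty$. This is the classical condition for consensus. We need a metric version of it.

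**Definition 1:** The weighted graph is *geodesically rooted* if

$$\forall\,a,b\in\mathcal N:\quad\min_{c\in\mathcal N}\big(\vec d(c,a)+\vec d(c,b)\big)=d(a,b).\qquad //$$

This can be tested in $O(N^3)$ operations. It has the following equivalent form.

**Lemma 2:** The graph is geodesically rooted if, and only if, for all $a\ne b$,

$$\exists\,j\in\mathcal N_a:\ w_{aj}+d(j,b)=d(a,b)\quad\text{or}\quad\exists\,j\in\mathcal N_b:\ w_{bj}+d(a,j)=d(a,b).\tag{4}$$

//

*Proof:* Let $c$ attain the minimum in Definition 1, and assume without loss of generality that $c\ne a$. The last edge $j\to a$ of a shortest directed path from $c$ to $a$ satisfies $w_{aj}+d(j,b)\le d(a,b)$. The triangle inequality gives equality.

For the converse, use induction on the finitely many values of $d(a,b)$, starting with $a=b$. If the first alternative in (4) holds, take the two directed paths for the closer pair $(j,b)$ and append $j\to a$. The second alternative is symmetric. ■

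The negative part of our result concerns the following class of controllers for first-order agents.

**Definition 3:** A *local controller* for agent $i$ is a causal rule that produces $u_i$ from the signal $m_i:=(x_j)_{j\in\mathcal N_i\cup\{i\}}$ and is locally bounded in the following sense. For every value $m^\circ$ whose entries satisfy $\|x_j-x_i\|_\infty<\psi_{ij}(0)$ for all $j\in\mathcal N_i$, there exist $\rho,U>0$ such that $\|u_i(t)\|\le U$ whenever $t\le\rho$ and $\|m_i-m^\circ\|_\infty\le\rho$ on $[0,t]$. //

This includes every static or finite-dimensional dynamic feedback whose defining maps and initialization are continuous while the agent's own errors are inside their funnels. Such a controller may be adaptive and may depend on the graph. Sliding-mode laws with locally bounded gains are included as well.

## III. Edge-wise Funnel Coupling on Directed Graphs

Let $\tau(t):=t/(1+t)$ and $\mathcal D:=1+\tau(t)\frac{d}{dt}$. We use the law

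$$u_i=\sum_{j\in\mathcal N_i}\mu_{ij}(\eta_{ij}),\qquad\eta_{ij}:=\mathcal D^{\,r-1}\Big(\frac{e_{ij}}{\psi_{ij}}\Big).\tag{5}$$

After expansion, $\eta_{ij}$ is a linear combination of $e_{ij},\dots,e_{ij}^{(r-1)}$ with known time-varying coefficients, so (5) has no internal state. For $r=1$, $w_{ij}=1$, and $\mu_{ij}=\mu_0$, it is the law of [3]. Since $\tau(0)=0$, we have $\eta_{ij}(0)=e_{ij}(0)/\psi_{ij}(0)$. Hence (5) is defined at every admissible initial state.

The key estimate is stated for scalar signals. It allows funnels of different shapes.

**Proposition 4:** Let Assumption 1 hold, let $\mu_{ij}$ be as in Assumption 3, and let $I=[t_0,\omega)$ with $\omega\le\infty$. Let $\psi_{ij}:I\to\mathbb R_{>0}$ be Lipschitz functions with bounded mutual ratios, such that the weights $\psi_{ij}(t)$ make the graph geodesically rooted for each $t\in I$. Suppose that $s\in C^1(I,\mathbb R^N)$ satisfies

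$$\dot s_i=g_i(t)+\kappa(t)\sum_{j\in\mathcal N_i}\gamma_{ij}(t)\mu_{ij}(\eta_{ij}),\qquad\eta_{ij}=\frac{s_j-s_i}{\psi_{ij}}\in(-1,1),$$

where $\kappa\ge1$, $0<\underline\gamma\le\gamma_{ij}\le\overline\gamma$, and $\operatorname{osc}g\le M\kappa$ for constants $\underline\gamma,\overline\gamma,M$. Then $\sup_I|\eta_{ij}|<1$ for every edge. //

*Proof:* See the Appendix. ■

**Theorem 5:** Let Assumption 1 hold and fix any $n,r\ge1$. The following statements are equivalent.

(i) The weighted graph is geodesically rooted.

(ii) For all data satisfying Assumptions 2 and 3 and all admissible initial states, every maximal solution of (1), (5) exists for all $t\ge0$ and satisfies (2).

(iii) For some positive $\psi\in C^1$ with $\psi,\dot\psi$ bounded, there are local controllers for the scalar agents

$$\dot x_i=c_i-x_i+u_i\tag{6}$$

such that, for all constants $c_i$ and all admissible initial states, the closed loop has a locally absolutely continuous solution on $[0,\infty)$ that satisfies (2).

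Moreover, suppose that (i) holds and that the differences $F_i-F_j$ are bounded along a solution in (ii), as is the case for a bounded solution. Then $\sup_{t\ge0}\|\eta_{ij}(t)\|_\infty<1$ for every edge, so the inputs are bounded even if $\psi(t)\to0$. //

*Proof:* *(i) implies (ii).* Put $s_i:=\psi\,\mathcal D^{r-1}(x_i/\psi)$, so that $\eta_{ij}=(s_j-s_i)/\psi_{ij}$. By the Leibniz rule and Assumption 3,

$$s_i=\sum_{l=0}^{r-1}b_l(t)x_i^{(l)},\qquad b_{r-1}=\tau^{r-1},$$

where the $b_l$ do not depend on $i$, and $b_l,\dot b_l$ are bounded. With $b_{-1}:=0$,

$$\dot s_i=g_i+\tau^{r-1}\Gamma_iu_i,\qquad g_i:=\tau^{r-1}F_i+\sum_{l=0}^{r-1}(\dot b_l+b_{l-1})x_i^{(l)}.\tag{7}$$

The closed loop has a continuous right-hand side on the relatively open set where all $\|\eta_{ij}\|_\infty<1$. Take a maximal solution, defined on $[0,\omega)$, and fix $t_0\in(0,\omega)$.

Let $Y_i$ be the vector $X_i$ with $x_i^{(r-1)}$ replaced by $s_i$, and let $R:=\max\{1,\max_i\|Y_i\|_\infty\}$. For $t\ge t_0$ we have $\tau\ge\tau(t_0)>0$, and hence $\|X_i\|\le CR$. The coordinates of $Y_i$ outside $s_i$ therefore have derivatives bounded by $CR$, and $\|g_i\|\le CR$. If $|s_i^p|=R$, then $s_i^p(s_j^p-s_i^p)\le0$ for all $j$, so $s_i^pu_i^p\le0$. Thus the upper Dini derivative of $R$ is at most $CR$, and

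$$R(t)\le R(t_0)e^{C(t-t_0)}.\tag{8}$$

If $\omega<\infty$, the state and all $g_i$ are bounded. Proposition 4, applied to each component of (7) with $\kappa=1$, gives $\sup\|\eta_{ij}\|_\infty<1$. The solution then stays in a compact subset of the domain, contradicting maximality. So $\omega=\infty$.

To obtain (2), let $v_l:=\mathcal D^l(e_{ij}^p/\psi_{ij})$ for $0\le l\le r-1$. We know that $|v_{r-1}|<1$, that $|v_l(0)|=|v_0(0)|<1$, and that $\tau\dot v_l=v_{l+1}-v_l$ for $l\le r-2$. Suppose $|v_{l+1}|<1$ for all times. At a first time with $|v_l|=1$ we would have $v_l\dot v_l<0$, which is impossible. Downward induction gives $|v_l|<1$ for all $l$, and the case $l=0$ is (2).

*Bounded inputs.* The operator $\mathcal D^l$ has bounded coefficients and leading coefficient $\tau^l$. The bounds on the $v_l$ therefore show, by induction, that $e_{ij}/\psi_{ij}$ and its derivatives up to order $r-1$ are bounded on $[t_0,\infty)$. The same then holds for $e_{ij}$, and by Assumption 1 for all differences $x_a-x_b$. If the differences $F_a-F_b$ are bounded, so are the differences $g_a-g_b$. Proposition 4 now applies on $[t_0,\infty)$.

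*(i) implies (iii).* For $n=r=1$, the law (5) is a local controller. Apply what was just proved to (6).

*(iii) implies (i).* Suppose that (4) fails for a pair $(a,b)$. We construct a state in which $a$ and $b$ are as far apart as the closed funnels allow, yet neither of them sees an error at its funnel boundary. Put

$$\delta:=d(a,b),\quad\alpha_i:=d(a,i),\quad\beta_i:=d(i,b),\quad\ell_i:=\alpha_i+\beta_i\ge\delta,\quad y_i:=\delta\alpha_i/\ell_i.$$

Let $J:=\{i:\ell_i=\delta\}$ and $J^\circ:=J\setminus\{a,b\}$. Note that $y_i=\alpha_i$ on $J$. We have

$$y_i-y_j=\delta\,\frac{\alpha_i(\beta_j-\beta_i)+\beta_i(\alpha_i-\alpha_j)}{\ell_i\ell_j}.$$

The numerator is at most $\ell_id(i,j)$ in absolute value. Exchanging $i$ and $j$ as well, we get

$$|y_i-y_j|\le\frac{\delta\,d(i,j)}{\max\{\ell_i,\ell_j\}}.$$

Hence $|y_i-y_j|\le w_{ij}$ on every edge, strictly so unless $i,j\in J$. For $j\in\mathcal N_a\cap J$, the failure of (4) gives $|y_j-y_a|=\delta-d(j,b)<w_{aj}$. The same argument applies at $b$. Therefore

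$$\forall\,i\notin J^\circ\ \ \forall\,j\in\mathcal N_i:\quad|y_j-y_i|<w_{ij}.\tag{9}$$

Set $x^\circ:=\psi(0)y$. By (9), Definition 3 provides common constants $\rho,U$ at $x^\circ$ for all agents outside $J^\circ$. Let

$$\theta:=\sup|\dot\psi|,\qquad V:=U+\delta\psi(0)+\rho,\qquad c:=V+\delta\theta+1.$$

Choose $c_a=-c$, $c_b=c$, and $c_i=0$ otherwise. For small $\varepsilon>0$, the state $x(0)=(1-\varepsilon)x^\circ$ is admissible. Consider the solution given by (iii).

As long as $t\le\rho$ and $\|x-x^\circ\|_\infty\le\rho$ on $[0,t]$, we have $|\dot x_i-c_i|\le V$ almost everywhere for $i\notin J^\circ$. For $i\in J^\circ$ we have no bound on the input, but (3) yields

$$x_b-\beta_i\psi\le x_i\le x_a+\alpha_i\psi,\qquad\text{while}\qquad x_b^\circ-\beta_i\psi(0)=x_i^\circ=x_a^\circ+\alpha_i\psi(0).\tag{10}$$

Together these estimates give $\|x(t)-x^\circ\|_\infty\le\varepsilon\delta\psi(0)+(c+V+\delta\theta)t$. For $\varepsilon\delta\psi(0)\le\rho/2$, they therefore remain valid up to a time $T>0$ that is independent of $\varepsilon$. At that time,

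$$\delta\psi(T)-\big(x_b(T)-x_a(T)\big)\le\varepsilon\delta\psi(0)+\delta\theta T-2(c-V)T\le\varepsilon\delta\psi(0)-2T.$$

This is negative for small $\varepsilon$, contradicting (3).

*(ii) implies (i).* The law (5) acts componentwise, so it suffices to consider $n=1$. For $r=1$, (ii) implies (iii), and hence (i).

Let $r\ge2$, suppose that (4) fails, and take $y,\delta,J^\circ$ as above. Choose $\psi\equiv1$, the agents $x_i^{(r)}=u_i$, and $x(0)=(1-\varepsilon)y$. Let $\dot x_b(0)=-\dot x_a(0)=1$, with all other initial derivatives zero. By (9), the inputs of the agents outside $J^\circ$ are bounded while $s=\mathcal D^{r-1}x$ stays in a fixed small neighborhood of $y$. The coefficients of all derivatives of positive order in $\mathcal D^{r-1}$ are $O(t)$, and $\mathcal D^{r-1}t=2^{r-1}t+O(t^2)$. During this time, uniformly in $\varepsilon$,

$$s_i(t)=(1-\varepsilon)y_i+2^{r-1}\dot x_i(0)\,t+O(t^2),\qquad i\notin J^\circ.$$

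A global solution has $|s_j-s_i|<w_{ij}$ on all edges, so (3) and (10) hold with $s$ in place of $x$. As before, the expansion is then valid on an interval independent of $\varepsilon$. It gives $s_b-s_a=\delta-\varepsilon\delta+2^rt+O(t^2)$. This exceeds $\delta$ if first $t$ and then $\varepsilon$ is chosen small, a contradiction. ■

**Remark 6:** The agents (6) are gradient flows of the costs $\frac12(x-c_i)^2$, so the obstruction appears in the simplest consensus optimization problem. Statement (iii) does not address controllers that exchange additional messages, or designs for a restricted set of drifts or initial states.

For $r=1$, the common profile is not needed for sufficiency. Let the $\psi_{ij}$ be any positive $C^1$ functions that make the graph geodesically rooted at each time. The proof above, with $s_i=x_i$, still gives global solutions satisfying (2). //

If the widths may be chosen, then a directed spanning tree is all that is needed.

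**Corollary 7:** Under Assumption 1, weights for which Theorem 5(ii) holds exist if, and only if, the graph is rooted. They can be chosen with $\max w_{ij}/\min w_{ij}\le N-1$. For each $N\ge3$, some rooted graph requires a ratio of at least $(N-2)/2$. //

*Proof:* A geodesically rooted graph is rooted. Conversely, give weight $1$ to the edges of a directed spanning tree and weight $N-1$ to all others. Then $d$ is the tree distance, which is attained through the lowest common ancestor.

For the last claim, take the path $1\to2\to\dots\to N$ with the extra edge $1\to N$. Definition 1 for the pair $(1,N-1)$ requires

$$(N-2)\min w_{ij}\le\vec d(1,N-1)=d(1,N-1)\le2\max w_{ij}.\qquad■$$

One may ask whether the maximum norm in (2) can be replaced by another norm, such as the Euclidean one. Up to a linear change of coordinates, it cannot.

**Proposition 8:** Let $\|\cdot\|_*$ be a norm on $\mathbb R^n$ whose unit ball is not a parallelotope, and use it in (2) and Definition 3. Then there is a geodesically rooted graph for which statement (iii) of Theorem 5, with $x_i,c_i\in\mathbb R^n$, is false. //

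*Proof:* By Nachbin's theorem [14], a finite-dimensional normed space in which every family of pairwise intersecting closed balls has a common point has a parallelotope as its unit ball. By compactness, there are thus finitely many closed balls, with centers $z_1,\dots,z_m$ and radii $\varrho_j>0$, which intersect pairwise but have no common point.

Join agents $1,\dots,m$ in both directions with $w_{jl}=\varrho_j+\varrho_l$. Add an agent $0$ that measures all of them, with $w_{0j}=\varrho_j$. Any two agents are joined by an edge that is a shortest path, so the graph is geodesically rooted.

Consider the seminorm $\nu(x):=\min_{v\in\mathbb R^n}\max_{1\le j\le m}\|v-x_j\|_*/\varrho_j$. The objective forces $\nu(x(t))<\psi(t)$. Since $\nu(z)>1$, the configuration $y:=z/\nu(z)$ has $\nu(y)=1$ and $\|y_j-y_l\|_*<w_{jl}$.

Start from $x_j(0)=(1-\varepsilon)\psi(0)y_j$, with $x_0(0)$ a corresponding minimizer $v$. This state is admissible. Take $c_j=cy_j$ and $c_0=0$. By Definition 3, $\|\dot x_j-cy_j\|_*\le V$ on some interval $[0,T]$ for $j\ge1$ and all small $\varepsilon$. Here $V$ is independent of $c$ and $\varepsilon$, and $T>0$ is independent of $\varepsilon$. Hence

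$$\nu(x(T))\ge(1-\varepsilon)\psi(0)+\big(c-V/\min_j\varrho_j\big)T.$$

For $c>\sup|\dot\psi|+V/\min_j\varrho_j$ and small $\varepsilon$, this exceeds $\psi(T)$. ■

## IV. Emergent Dynamics and Consensus Optimization

We now ask how the synchronized network moves. The following consequence of a standard result is used throughout this section.

**Lemma 9:** Let the graph be rooted. Let $a_{ij}(t)$, $j\in\mathcal N_i$, be continuous with values in a compact subset of $(0,\infty)$, and let $\sigma\in C^1(\mathbb R_{\ge0},\mathbb R_{>0})$ satisfy $\dot\sigma(t)\to0$. Then there exist $C,\lambda,T>0$ such that every solution of

$$\dot\xi_i=\frac1{\sigma(t)}\sum_{j\in\mathcal N_i}a_{ij}(t)(\xi_j-\xi_i)+q_i(t)\tag{11}$$

with continuous $q$ satisfies, for $t\ge t'\ge T$,

$$\frac{\operatorname{osc}\xi(t)}{\sigma(t)}\le Ce^{-\lambda\int_{t'}^t1/\sigma}\,\frac{\operatorname{osc}\xi(t')}{\sigma(t')}+C\sup_{[t',t]}\operatorname{osc}q.\qquad //$$

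*Proof:* Linear consensus on a rooted graph, with continuous weights bounded above and away from zero, is uniformly exponentially stable [15, Thm. 1]. Thus, in the time $\vartheta(t):=\int_0^t1/\sigma$, the transition matrix of (11) contracts $\operatorname{osc}$ by a factor $Ce^{-2\lambda(\vartheta(t)-\vartheta(t'))}$. Once $|\dot\sigma|\le\lambda$, we also have $\sigma(t')/\sigma(t)\le e^{\lambda(\vartheta(t)-\vartheta(t'))}$. Variation of constants gives the claim. ■

Let $P:=\{y\in\mathbb R^N:|y_j-y_i|<w_{ij}\text{ on all edges}\}$, and define $\mathsf u:P\to\mathbb R^N$ by

$$\mathsf u_i(y):=\sum_{j\in\mathcal N_i}\mu_{ij}\big((y_j-y_i)/w_{ij}\big).$$

**Theorem 10:** Let Assumptions 1–3 hold with $r=1$ and $\Gamma_i=I_n$. Let the graph be geodesically rooted, and let each $\mu_{ij}$ be $C^1$ with $\mu_{ij}'>0$.

(a) For every $g\in\mathbb R^N$ there exist a unique number $h(g)$ and a point $y\in P$, unique up to adding multiples of $1_N$, such that

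$$g+\mathsf u(y)=h(g)1_N.\tag{12}$$

Moreover, $h(g)-h(g')\le\max_i(g_i-g_i')$ for all $g,g'$.

(b) Let $\psi(t)\to0$ and $\dot\psi(t)\to0$. Suppose that $G(t):=(F_i^p(t,X_i(t)))_{i\in\mathcal N}$ is bounded and uniformly continuous along a solution of (1), (5). Then $\dot x_i^p(t)-h(G(t))\to0$ for all $i$. If $G(t)\to g$, then also $\eta_{ij}^p(t)\to(y_j-y_i)/w_{ij}$, with $y$ from (12). //

*Proof:* (a) By Theorem 5 with $\psi\equiv1$, the solution of $\dot y=g+\mathsf u(y)$, $y(0)=0$, is global and keeps a positive distance from the boundary of $P$. Its derivative solves (11) with $\sigma=1$ and $q=0$, so $\operatorname{osc}\dot y$ decays exponentially. Hence $y(t)-y_1(t)1_N$ converges to a point of $P$, and this point solves (12) for some number $h$.

Let $(y,h)$ and $(y',h')$ solve (12) for $g$ and $g'$. At an index $i$ maximizing $y_i-y_i'$, we have $\mathsf u_i(y)\le\mathsf u_i(y')$, so $h-h'\le g_i-g_i'$. This proves the inequality, and with it the uniqueness and continuity of $h$. If $g=g'$, the mean value theorem shows that the constant $y-y'$ solves an equation (11) with $\sigma=1$ and $q=0$. Thus $\operatorname{osc}(y-y')=0$.

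(b) Take $t_k\to\infty$ with $G(t_k)\to g$, and let $y$ solve (12). The function $\xi_i:=x_i^p-\psi y_i-t\,h(g)$ satisfies (11) with $\sigma=\psi$ and $q=G-g-\dot\psi y$. Here $a_{ij}$ is the mean of $\mu_{ij}'/w_{ij}$ between $\eta_{ij}^p$ and $(y_j-y_i)/w_{ij}$. By the last statement of Theorem 5, it stays in a compact subset of $(0,\infty)$.

Apply Lemma 9 on $[t_k-\Delta,t_k]$, noting that $\operatorname{osc}\xi/\psi$ is bounded. Letting $k\to\infty$ and then $\Delta\to0$ gives $\operatorname{osc}\xi(t_k)/\psi(t_k)\to0$. Hence $\eta_{ij}^p(t_k)\to(y_j-y_i)/w_{ij}$ and $\dot x_i^p(t_k)\to h(g)$. Every sequence of times tending to infinity has a subsequence of this kind, which proves both claims. ■

Equation (12) is an additive eigenvalue problem of the kind studied in nonlinear Perron–Frobenius theory [16]. The function $h$ is the directed edge-wise counterpart of the emergent dynamics in [8]. Part (b) also proves the convergence of the coupling terms that was observed in the example of [3].

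**Remark 11:** For $w_{ij}=1$ and $\mu_{ij}=\mu_0$, the function $h$ is the arithmetic mean if, and only if, the graph is undirected. Indeed, by (12) it is the mean exactly when $S(y):=\sum_i\mathsf u_i(y)$ vanishes on $P$, which is true for undirected graphs. If $j\to i$ is an edge and $i\to j$ is not, then the unit vectors $\mathsf e_i,\mathsf e_j$ satisfy

$$S\big(\tfrac14\mathsf e_j-\tfrac14\mathsf e_i\big)-S\big(\tfrac14\mathsf e_j\big)-S\big(-\tfrac14\mathsf e_i\big)=\mu_0(\tfrac12)-2\mu_0(\tfrac14)\ne0.$$

Choose $y\in P$ with $S(y)\ne0$, the costs $f_i(x)=\frac12(x+\mathsf u_i(y))^2$, and $\psi(t)=e^{-t}$. The network of [3] then has the solution $e^{-t}y\to0$, whereas the minimizer of $\sum_if_i$ is $-S(y)/N$. //

The bias can be removed without losing (2), because Proposition 4 tolerates time-varying and asymmetric gains. Let $o_i$ be the number of agents that measure agent $i$, and consider

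$$\begin{aligned}\dot x_i&=-\nabla f_i(x_i)+u_i,&u_i&=e^{t^2}\sum_{j\in\mathcal N_i}\pi_jw_{ij}\,\mu_0(e_{ij}/\psi_{ij}),\\ \dot\pi_i&=\sum_{j\in\mathcal N_i}\pi_j-o_i\pi_i,&\pi_i(0)&=1.\end{aligned}\tag{13}$$

The communicated scalars $\pi_i$ implement a continuous-time form of known graph balancing [17]. If every agent has equal in- and out-degree, then $\pi_i\equiv1$ and (13) is memoryless. The factor $e^{t^2}$ dominates every exponential, so no Lipschitz constant has to be known.

**Theorem 12:** Let the graph be strongly connected and geodesically rooted, and let $\psi$ satisfy Assumption 3 with $r=1$. Let each $f_i:\mathbb R^n\to\mathbb R$ have a globally Lipschitz gradient, and let $f=\sum_if_i$ be convex and have a minimizer. Then, for every admissible initial state, the solution of (13) is global and satisfies (2), the inputs are bounded, and all $x_i(t)$ converge to the same minimizer of $f$. //

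*Proof:* The matrix of the $\pi$-system is irreducible, with nonnegative off-diagonal entries and zero column sums. Hence $\pi(t)$ is positive and converges exponentially to a positive vector $\pi^*$ with $\sum_{j\in\mathcal N_i}\pi_j^*=o_i\pi_i^*$. This identity implies

$$\sum_{i}\sum_{j\in\mathcal N_i}\pi_j^*e_{ij}=0.\tag{14}$$

Let $R(t):=\max\{1,\sup_{t'\le t}\max_i\|x_i(t')\|_\infty\}$. The argument for (8) gives $R(t)\le Ce^{Ct}$ on the maximal interval, so $\|\nabla f_i(x_i)\|\le Ce^{t^2}$. Proposition 4 with $\kappa=e^{t^2}$ shows that $\eta_{ij}=e_{ij}/\psi_{ij}$ satisfies $\sup_t\|\eta_{ij}\|_\infty<1$. In particular, the solution is global and satisfies (2).

Each component of the $x$-system has the form (11), with $\sigma=\psi e^{-t^2}$ and $a_{ij}=\pi_j/(1-|\eta_{ij}^p|)$. Lemma 9 yields

$$\|x_i(t)-x_j(t)\|\le C\sigma(t)R(t),\qquad\|u_i(t)\|\le CR(t).\tag{15}$$

Thus $\|\eta_{ij}\|\le Ce^{Ct-t^2}$, and so $|a_{ij}-\pi_j^*|\le Ce^{-\lambda t}$ for some $\lambda>0$. By (14), (15), and the Lipschitz continuity of the gradients, the average $\bar x$ of the $x_i$ satisfies

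$$\dot{\bar x}=-\tfrac1N\nabla f(\bar x)+q(t),\qquad\|q(t)\|\le Ce^{-\lambda t}R(t).$$

Let $x^*$ be any minimizer. Convexity gives

$$\tfrac12\tfrac d{dt}\|\bar x-x^*\|^2\le-\tfrac1N\big(f(\bar x)-f(x^*)\big)+\|q\|\,\|\bar x-x^*\|.\tag{16}$$

Hence $\|\bar x(t)-x^*\|\le C+\int_0^t\|q\|$. Since $x_i-\bar x$ is bounded by (3), we get $R(t)\le C+C\int_0^te^{-\lambda t'}R(t')\,dt'$. By Gronwall's inequality $R$ is bounded. So the inputs are bounded, $q$ is integrable, and $x_i-\bar x\to0$.

Now (16) shows that $\|\bar x-x^*\|$ converges for every minimizer $x^*$, and that $f(\bar x)-\min f$ is integrable. Some limit point of $\bar x$ is therefore a minimizer. Taking it as $x^*$ gives $\bar x(t)\to x^*$. ■

## V. Examples

*Graphs that meet the condition.* Undirected graphs with $w_{ij}=w_{ji}$ are geodesically rooted. So are directed trees and directed cycles with arbitrary weights, because no path in them contains a pattern $j\to i\leftarrow l$. With unit weights, it suffices that any two members of each $\mathcal N_i$ are adjacent, since a shortest path then cannot contain this pattern. This covers tournaments. Both sides of the identity in Definition 1 add under Cartesian products, so products of directed paths and cycles, i.e., directed grids and tori, are covered too.

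*Graphs that do not.* Add the edge $1\to5$ to the cycle $1\to2\to\dots\to6\to1$, with unit weights. Then $d(1,4)=2$, while the minimum in Definition 1 is $3$. One more edge, with its funnel, has made the problem of Theorem 5(iii) unsolvable on a strongly connected graph.

Next, take the undirected path with agents $1,2,3$. Let the middle agent use weight $1$ and the outer agents weight $1+\varepsilon$. Condition (4) fails for the pair $(1,3)$ for every $\varepsilon>0$. For exponential funnels, this mismatch occurs when the middle agent's clock is slightly ahead. Thus the symmetry of the funnels assumed in [5] cannot simply be dropped, whereas the symmetry of the coupling functions is not needed for (2).

*Least squares on a directed ring.* Take the data of [3]: $f_i(x)=\frac12(A_ix-b_i)^2$ with $A=(1,1,2,2,1)$ and $b=(1,10,20,18,100)$. The minimizer is $17$. Place the agents on a directed cycle with unit weights, and use (5) with $\mu_0$ and $\psi(t)=e^{-0.8t}$.

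By Theorem 5, (2) holds. The solution is bounded, since the largest state decreases above $100$ and the smallest increases below $1$. The inputs are therefore bounded, and Theorem 10 gives $\dot x_1=H(x_1)+o(1)$ with $H(x):=h(-f_1'(x),\dots,-f_5'(x))$. By part (a), $H(x)-H(x')\le-(x-x')$ for $x>x'$. So all states converge to the unique zero of $H$. Since the edge differences around the cycle sum to zero, (12) shows that this zero solves

$$\sum_{i=1}^5\frac{f_i'(x)}{1+|f_i'(x)|}=0.$$

It lies between $9.7$ and $9.8$. The network (13), which is memoryless on this graph, respects the same funnels and converges to $17$.

## VI. Conclusion

Consensus requires that any two agents have a common ancestor. Enforcing a componentwise funnel on every edge, for arbitrary heterogeneity and all admissible initial states, requires that the ancestor reach the two agents along a shortest path between them. Under Assumptions 1–3, this condition is necessary and sufficient for edge-wise funnel coupling of any relative degree. For scalar first-order agents, no local controller can weaken it. On strongly connected graphs that meet it, a balanced coupling with growing gain solves consensus optimization. Finding the corresponding condition for Euclidean funnels remains open.

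## Appendix: Proof of Proposition 4

Let $\theta$ be a common Lipschitz constant of the $\psi_{ij}$, and let $\varphi(t)$ be their minimum over all edges. Put $y:=s/\varphi$ and $w_{ij}(t):=\psi_{ij}(t)/\varphi(t)$. By assumption, $1\le w_{ij}\le W$ for a constant $W$. In this appendix, $d$ is the time-dependent distance for these weights, so $1\le d(a,b)\le NW$ for $a\ne b$. For each ordered pair define the slack

$$z_{ab}:=d(a,b)-(y_b-y_a).$$

It is positive for $a\ne b$, and $z_{aa}=0$.

*Choice of the margins.* For $0<\varepsilon<1$ let

$$\underline m(\varepsilon):=\inf\{|\mu_{ij}(\eta)|:1-\varepsilon\le|\eta|<1\},\qquad\overline m(\varepsilon):=\max\{|\mu_{ij}(\eta)|:|\eta|\le1-\varepsilon\},$$

where all edges are included. Then $\overline m(\varepsilon)$ is finite, and $\underline m(\varepsilon)\to\infty$ as $\varepsilon\to0$.

Put $\Lambda:=N(1+W)\theta$ and $K:=\lceil4NW\rceil$. Choose $\varepsilon_K\in(0,\frac14]$ smaller than every $z_{ab}(t_0)$ with $a\ne b$. Then choose $\varepsilon_{K-1},\dots,\varepsilon_0>0$, in this order, so that

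$$\varepsilon_k\le\frac{\varepsilon_{k+1}}2,\qquad\underline\gamma\,\underline m(\varepsilon_k)>M+\Lambda+2N\overline\gamma\,\overline m\Big(\frac{\varepsilon_{k+1}}{2W}\Big).\tag{17}$$

Let $\chi$ be the piecewise linear function with $\chi(1+k/4)=\varepsilon_k$ for $0\le k\le K$. Its slopes lie in $[0,1]$.

The function $B_{ab}(t):=\varphi\cdot\big(d(a,b)-\chi(d(a,b))\big)$ is $\Lambda$-Lipschitz. To see this, note that $D:=\varphi\,d(a,b)$ is a minimum of sums of fewer than $N$ of the $\psi_{ij}$, and is therefore $N\theta$-Lipschitz. Further, $B_{ab}=D-\varphi\chi(D/\varphi)$. On the convex cone $\varphi\le D\le NW\varphi$, this is a piecewise linear function of $(D,\varphi)$ whose partial derivatives are bounded by $1$ and $NW$, respectively.

We claim that

$$\forall\,t\in I\ \ \forall\,a\ne b:\quad z_{ab}>\chi(d(a,b)).\tag{18}$$

This proves the proposition. Indeed, on each edge it gives $w_{ij}-|y_j-y_i|\ge\min\{z_{ij},z_{ji}\}>\varepsilon_0$, and hence $|\eta_{ij}|\le1-\varepsilon_0/W$.

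The inequalities (18) hold at $t_0$. If the claim is false, there is a first time $t_1>t_0$ at which equality holds for some pair $(a,b)$. At $t_1$, all pairs still satisfy the non-strict inequality. We evaluate everything at this time. Write $\delta:=d(a,b)$, and choose $k$ with $1+k/4\le\delta<1+(k+1)/4$. Then $k+2\le K$ and

$$z_{ab}=\chi(\delta)\le\varepsilon_{k+1}\le\tfrac14.$$

*Neither agent is pulled strongly outward.* Let $j\in\mathcal N_a$ and $\beta:=w_{aj}-(y_a-y_j)>0$. We show that $\beta\ge\varepsilon_{k+2}/2$. This is clear if $\beta\ge\frac14$. Otherwise,

$$y_b-y_j=(\delta-z_{ab})+(w_{aj}-\beta)\ge\delta+\tfrac12,$$

so $j\ne b$ and $d(j,b)\ge\delta+\frac12$. The pair $(j,b)$ thus has a larger margin than $(a,b)$. Since $d(j,b)\le w_{aj}+\delta$,

$$\varepsilon_{k+2}\le\chi(d(j,b))\le z_{jb}\le z_{ab}+\beta\le\tfrac12\varepsilon_{k+2}+\beta,$$

as required. Now $\eta_{aj}=-1+\beta/w_{aj}$. Applying the same argument at $b$, with $y$ replaced by $-y$, we obtain

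$$\eta_{aj}\ge-1+\frac{\varepsilon_{k+2}}{2W}\quad(j\in\mathcal N_a),\qquad\eta_{bj}\le1-\frac{\varepsilon_{k+2}}{2W}\quad(j\in\mathcal N_b).\tag{19}$$

*One of them is pulled strongly inward.* Apply Lemma 2. If $j\in\mathcal N_a$ satisfies $w_{aj}+d(j,b)=\delta$, then

$$w_{aj}-(y_j-y_a)=z_{ab}-z_{jb}\le\varepsilon_{k+1},$$

so $\eta_{aj}\ge1-\varepsilon_{k+1}$. In the other case of (4), some $j\in\mathcal N_b$ likewise has $\eta_{bj}\le-1+\varepsilon_{k+1}$.

*Contradiction.* The difference $\dot s_a-\dot s_b$ contains fewer than $2N$ coupling terms. The one just found contributes at least $\kappa\underline\gamma\,\underline m(\varepsilon_{k+1})$. By (19) and the sign condition on the $\mu_{ij}$, each of the others contributes at least $-\kappa\overline\gamma\,\overline m(\varepsilon_{k+2}/(2W))$. With (17) and $\kappa\ge1$,

$$\dot s_a(t_1)-\dot s_b(t_1)\ge\kappa\Big(\underline\gamma\,\underline m(\varepsilon_{k+1})-2N\overline\gamma\,\overline m\Big(\frac{\varepsilon_{k+2}}{2W}\Big)-M\Big)>\Lambda.$$

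The function $\varphi\cdot\big(z_{ab}-\chi(d(a,b))\big)=B_{ab}+s_a-s_b$ vanishes at $t_1$. Since $B_{ab}$ is $\Lambda$-Lipschitz, the last inequality makes this function negative just before $t_1$. This contradicts the choice of $t_1$ and proves (18). ■
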